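# An Exact Information-Theoretic Criterion for Knowledge Distillation Across Modalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-modal knowledge distillation (KD) trains a student on one modality with help from a teacher that sees another. Xie, Xu and Sanguinetti hypothesized that it succeeds when the student representation $H_2$ shares more information with the teacher representation $H_1$ than with the label $Y$. They proved this for jointly Gaussian data, a linear teacher and more samples than features, with unregularized least squares as the baseline. We prove the hypothesis for arbitrary teachers, general labels, vector representations and every ratio of samples to features, against the best learner that has no teacher. Only the student's input is required to be Gaussian. We also identify the exact criterion: under a nondegeneracy condition, the teacher lowers the minimax risk by a non-vanishing amount if and only if $I(H_1;H_2\mid Y)>0$. For linear teachers and the usual quadratic objective, we give an explicit distillation weight and a gain that is explicit in the mutual information gap.

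## 1 Introduction

In knowledge distillation, a student model learns from the outputs of a teacher as well as from the labels (Hinton et al., 2015). In the cross-modal version the two models receive different inputs, and the teacher's input is available only during training (Gupta et al., 2016). The procedure sometimes helps and sometimes hurts, so one would like a criterion that separates the two cases.

Xie, Xu and Sanguinetti (2025) proposed the Cross-modal Complementarity Hypothesis (CCH), according to which distillation helps when

$$I(H_1;H_2)>I(H_2;Y).\tag{1}$$

Their main theorem confirms this when both modalities and the label are jointly Gaussian, the representations are scalar and linear, and $n/p\to\kappa>1$. Under a norm condition and a sign condition on the teacher, a sufficiently small distillation weight then improves on least squares.

This leaves three questions open. First, Gaussian mutual information is a function of a correlation, so the theorem does not show that information is the relevant quantity for nonlinear teachers or class labels. Second, least squares is a weak baseline: even a teacher that outputs independent noise improves on it, by shrinking the student. Third, the theorem has no converse.

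We answer these questions for Gaussian student inputs. Our contributions are:

- A proof of the CCH for arbitrary teachers and general labels, at every $\kappa\in(0,\infty)$, against the minimax teacher-free learner (Theorem 1). It covers both representation error and test cross-entropy.
- A necessary and sufficient criterion in the same setting, $I(H_1;H_2\mid Y)>0$, which is strictly weaker than (1).
- For the quadratic KD objective with non-Gaussian labels, an explicit weight, an explicit gain, and the exact condition for beating optimally tuned ridge regression (Theorem 2). This contains the theorem of Xie et al.

## 2 Related work

### 2.1 Unimodal KD

Menon et al. (2021) explain KD as a trade of bias for variance. Das and Sanghavi (2023) and Dang, Patil and Rinaldo (2026) analyze self-distillation in ridge regression. The latter allow misspecified labels and prove that optimal mixing strictly helps at every penalty where the ridge risk is not stationary. Sudjianto and Burakov (2026) compute the least-squares risk of mixed supervision with correlated Gaussian errors.

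### 2.2 Cross-modal KD

**Modality gaps.** A teacher may rely on features that the student cannot observe. Xue et al. (2023) argue that transfer depends on the label-relevant features common to both modalities. Our first theorem allows the teacher to depend in any way on such hidden features, and on irrelevant directions of the student's input.

**Theoretical foundations.** Cross-modal KD is a form of learning with privileged information (Vapnik and Vashist, 2009; Lopez-Paz et al., 2016). Apart from Xie et al. (2025), the closest work is Jo and Um (2026). For a student with a fixed linear solution map, they express the gain exactly as a quadratic in the mixing weight, and so decide when a teacher helps that student. Our identity (10) is a high-dimensional evaluation of such a quadratic. Their results do not compare against all teacher-free learners or give a mutual information criterion. They also show that label-blind criteria cannot decide the question, which is consistent with ours because ours involves $Y$.

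**Optimal learning in high dimension.** Barbier et al. (2019) give variational formulas for Bayes errors in generalized linear models, under regularity conditions and away from phase transitions. We do not use such formulas, and Theorem 1 has no exceptional values of $\kappa$. Our nondegeneracy condition corresponds to the "trivial subspace" of Troiani et al. (2024) being the whole representation space.

The proof adapts two known ideas. One is pinning, which reveals a few extra observations to stabilize a posterior (Montanari, 2008). The other is the cavity method with a limit object of Dovbysh–Sudakov type (see Panchenko, 2013). We prove the versions that we need.

## 3 The conditional complementarity criterion

The student already has the label, so a teacher should be useful when it says something about $H_2$ that the label does not.

> **Conditional complementarity criterion.** A teacher improves on the best teacher-free student exactly when $I(H_1;H_2\mid Y)>0$.

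By the chain rule, $I(H_1;H_2)\le I(H_2;Y)+I(H_1;H_2\mid Y)$. Hence (1) implies the criterion.

### 3.1 Arbitrary teachers

Fix $k\ge1$ and a law $P$ for $(H_1,H_2,Y)$, where $H_2\sim\mathcal N(0,I_k)$ and $H_1,Y$ take values in standard Borel spaces. For $p>k$, let $\mathcal P_p$ be the class of all laws of $(H_1,x_2,Y)$ such that, for some $W\in\mathbb R^{p\times k}$ with $W^TW=I_k$,

$$x_2\sim\mathcal N(0,I_p),\qquad (H_1,W^Tx_2,Y)\sim P,\qquad Y\perp x_2\mid W^Tx_2 .$$

Thus $H_2=W^Tx_2$ is the representation that the student should learn. A known input covariance reduces to the identity by whitening. Nothing further is assumed about the teacher's modality or network.

We assume that the label is nondegenerate:

$$\operatorname{Cov}\big(\mathbb E[H_2\mid Y]\big)\succ0,\qquad I(H_2;Y)<\infty.\tag{2}$$

The first condition says that every direction of $H_2$ is correlated with some function of the label. The second is automatic under (1).

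Given $n$ independent samples, consider the minimax risk

$$\inf_{\hat W}\ \sup_{\mathcal P_p}\ \mathbb E\|\hat W-W\|_F^2 .$$

Call it $\mathcal R_0$ when $\hat W$ may use only the pairs $(x_{2i},Y_i)$, and $\mathcal R_{\rm KD}$ when it may also use the $H_{1i}$. In both cases the estimator may depend on $P$.

**Theorem 1.** *Assume (2), and let $n,p\to\infty$ with $n/p\to\kappa\in(0,\infty)$.*

*(a) If $I(H_1;H_2\mid Y)>0$, and in particular if (1) holds, then*
$$\liminf\,(\mathcal R_0-\mathcal R_{\rm KD})>0 .$$
*A non-vanishing gain is possible using only one bit $\mathbf 1\{H_{1i}\in B\}$ per sample, for a set $B$ that depends only on $P$.*

*(b) If $I(H_1;H_2\mid Y)=0$, then $\mathcal R_{\rm KD}=\mathcal R_0$ for all $n$ and $p$.*

*If $Y$ takes finitely many values, both statements also hold for the minimax test cross-entropy over all classifiers based on $x_2$.*

The jointly Gaussian model is the case $k=1$, where $H_1$ is the linear teacher's output and $H_2$ is the optimal student prediction scaled to unit variance. There, (2) says that signal and noise are both nonzero, and $\|\hat W-W\|_F^2$ is the excess prediction risk divided by the signal variance.

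The student in part (a) does not need to know how the teacher depends on the other $p-k$ input directions. The proof is by compactness, so it gives neither an explicit constant nor an efficient algorithm. We next obtain both for linear teachers.

### 3.2 The quadratic objective

Let $(x_1,x_2)$ be centered and jointly Gaussian, with $\Sigma_{22}=\mathbb E[x_2x_2^T]\succ0$. Let $y$ be any centered real label. It may be discrete or a nonlinear function of both modalities. Put

$$w^*=\Sigma_{22}^{-1}\mathbb E[x_2y],\quad s=(w^*)^Tx_2,\quad t=w_1^Tx_1,\quad \beta=\mathbb Es^2,\quad \sigma^2=\mathbb E(y-s)^2 .$$

Assume that $\beta$, $\sigma^2$ and $\mathbb Et^2$ are positive, and that $\mathbb Ey^4$ and $\mathbb Et^2$ stay bounded as $n/p\to\kappa\in(0,\infty)$. For $\lambda\ge0$ the student is

$$\hat w=\arg\min_w\ \sum_{i=1}^n(y_i-w^Tx_{2i})^2+\lambda\sum_{i=1}^n(t_i-w^Tx_{2i})^2+(1+\lambda)n\gamma\,w^T\Sigma_{22}w .\tag{3}$$

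We allow any $\gamma>0$. When $\kappa>1$ we also allow $\gamma=0$, which is the estimator of Xie et al. Define $m\in(0,\min(1,\kappa)]$ and $\nu$ by

$$\gamma m=(1-m)(1-m/\kappa),\qquad \nu=\frac{m^2}{\kappa-m^2}.$$

The excess risk $(\hat w-w^*)^T\Sigma_{22}(\hat w-w^*)$ equals $\bar R(\lambda,\gamma)+o_{\mathbb P}(1)$, for a deterministic $\bar R$ given in Lemma 4. Write $\rho$ for correlations and $\delta=I(t;s)-I(s;y)$ for the mutual information gap in nats.

**Theorem 2.**

*(a) Suppose $\delta>0$, and multiply $w_1$ by the scalar that makes $\mathbb E[ts]=\beta$. For every allowed $\gamma$ and every $0<\lambda\le1/\kappa$,*
$$\bar R(\lambda,\gamma)\le\bar R(0,\gamma)-\frac{\lambda}{1+\lambda}\,\nu\sigma^2\big(1-e^{-2\delta}\big).$$

*(b) The penalty $\gamma_*=\sigma^2/(\kappa\beta)$ minimizes $\bar R(0,\cdot)$. For any $w_1$, without rescaling,*
$$\inf_{\lambda,\gamma}\bar R(\lambda,\gamma)<\bar R(0,\gamma_*)\quad\Longleftrightarrow\quad\rho_{ts}>\rho_{ty}\rho_{sy}.$$
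*The right side holds whenever $\delta>0$ and $\rho_{ts}>0$.*

*(c) If $\kappa>1$, $\delta>0$ and $\mathbb Et^2\le\mathbb Ey^2$, then $\bar R(\lambda,0)<\bar R(0,0)$ for all small $\lambda>0$.*

Part (c) is the theorem of Xie et al., without Gaussian labels and without their sign condition. For their estimator, $\bar R(0,0)=\nu\sigma^2$. Part (a) therefore shows that the rescaled teacher with weight $\lambda=1/\kappa$ removes at least a fraction $(1-e^{-2\delta})/(1+\kappa)$ of the excess risk. Both theorems are proved in Appendix A.

## 4 Examples

### 4.1 Jointly Gaussian data

For a nondegenerate Gaussian triple, $I(t;s\mid y)>0$ exactly when $\rho_{ts}\ne\rho_{ty}\rho_{sy}$. So Theorems 1 and 2(b) give the same criterion once the student may flip the sign of the teacher.

Condition (1) is not necessary. Let $s,e,e'$ be independent standard normals, $y=s+e$ and $t=s+2e'$. Then $I(t;s)=\frac12\log\frac54<\frac12\log2=I(s;y)$. But $\rho_{ts}=2\rho_{ty}\rho_{sy}>0$, so distillation beats tuned ridge regression.

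### 4.2 Classification data

Let $Y$ have class probabilities $\pi=\operatorname{softmax}(\Theta H_2)$, where $[\Theta,\mathbf 1]$ has full column rank, and let $\mathbf e_Y$ be the one-hot label. Gaussian integration by parts gives
$$\mathbb E[H_2\mathbf e_Y^T]=\Theta^T\,\mathbb E[\operatorname{diag}(\pi)-\pi\pi^T].$$
This matrix has rank $k$, because the kernel of the last factor is spanned by $\mathbf 1$. Hence (2) holds, and Theorem 1 applies to every teacher.

The student must be free to choose how it uses the teacher. Take $k=1$, $Y=\operatorname{sign}(H_2+e)$ with independent Gaussian $e$, and $H_1=|H_2|$. Conditions (1) and (2) hold, so the teacher helps. Yet $H_1$ is independent of $Y$, so the teacher's calibrated soft labels are constant and carry no information.

### 4.3 Degenerate labels

Neither half of (2) can be dropped from the criterion. Take $k=1$.

- If $H_1=|H_2|$ and $Y=\mathbf 1\{|H_2|>1\}$, then $W$ and $-W$ generate the same data, and $\mathcal R_0=\mathcal R_{\rm KD}=1$.
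- If $H_1=H_2$, and $Y$ equals $H_2$ with probability $1/2$ and is otherwise erased, then $\mathcal R_0\to0$ for $\kappa>2$.

In both cases $I(H_1;H_2\mid Y)>0$.

## 5 Conclusion

For Gaussian student inputs and nondegenerate labels, the CCH holds for every teacher and every sampling ratio, against the best teacher-free learner. The inequality (1) is sufficient because it forces $I(H_1;H_2\mid Y)>0$, which is the exact condition. Our results do not cover non-Gaussian student inputs or teachers fitted on the student's own training sample. We also leave open whether the gain in Theorem 1 can always be achieved efficiently.

## A Theoretical analysis

### A.1 Proof of Theorem 1

Write $x,S,y$ for $x_2,H_2,Y$. Unmarked matrix norms are Frobenius norms.

**Part (b).** If $I(H_1;S\mid y)=0$, then for each $W$ the class $\mathcal P_p$ contains the law in which $H_1$ is drawn from $P(\cdot\mid y)$, conditionally independently of $x$. Average any estimator over such simulated teachers. The result uses no teacher, and by convexity of either loss its risk on these laws is no larger. The law of $(x,y)$ depends only on $W$, so $\mathcal R_0\le\mathcal R_{\rm KD}$. The reverse inequality is trivial.

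**Part (a).** Since $H_1$ and $S$ are not conditionally independent given $y$, there is a measurable set $B$ such that

$$q(S,y):=P(H_1\in B\mid S,y)\quad\text{is not a.s. a function of }y.\tag{4}$$

Put $b=\mathbf 1\{H_1\in B\}$. Call a joint law $\tau$ of $(b,S,\xi,y)$, with $b\in\{0,1\}$, a *teacher mechanism* if

- $(S,y)$ has the law prescribed by $P$;
- $\xi\sim\mathcal N(0,I_{p-k})$ is independent of $(S,y)$;
- $\mathbb E[b\mid S,y]=q(S,y)$.

Under any member of $\mathcal P_p$, the triple $(b,x,y)$ arises from a mechanism and an orthogonal matrix $O=[W,W_\perp]$ through $x=WS+W_\perp\xi$.

Since $I(S;y)<\infty$, the pair $(S,y)$ has a density $\ell_y(s)$ with respect to $\mathcal N(0,I_k)\otimes P_Y$. We choose a version whose Gaussian integral in $s$ is $1$ for every $y$.

We prove the following Bayesian version of part (a).

**Proposition 3.** *For each $p$, draw $\tau$ from a finitely supported prior, draw $O$ independently from Haar measure, and then draw $n$ independent samples. Let $D=(x_i,y_i)_{i\le n}$ and*
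$$\Delta=\mathbb E[W\mid D,b_1,\dots,b_n]-\mathbb E[W\mid D].$$
*There is $c>0$ such that $\mathbb E\|\Delta\|^2\ge c$ for all large $p$ and all such priors.*

We first deduce part (a). Let $r_0=\mathbb E\|W-\mathbb E[W\mid D]\|^2$. This does not depend on the prior on $\tau$, and $r_0\le\mathcal R_0$. Let $r(\hat W,\tau)$ be the risk of an estimator using $(D,b_1,\dots,b_n)$, averaged over $O$. For each prior, the posterior mean has average risk $r_0-\mathbb E\|\Delta\|^2\le r_0-c$.

We apply the minimax theorem of Fan (1953): $\min\sup=\sup\min$ for a real function that is convex and lower semicontinuous on a compact convex set in its first argument, and affine on a convex set in its second.

All data laws are absolutely continuous with respect to $(\mathcal N(0,I_p)\otimes P_Y\otimes\mathrm{Unif}\{0,1\})^{\otimes n}$. In $L^2$ of this measure, the estimators with $\|\hat W\|\le\sqrt k$ form a weakly compact convex set. On that set $r(\cdot,\tau)$ is convex, and it is norm continuous by bounded convergence. It is therefore weakly lower semicontinuous. Fan's theorem gives a single $\hat W$ with $r(\hat W,\tau)\le r_0-c$ for every $\tau$.

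Replace this estimator by the Haar average $\int\tilde O^T\hat W\big((\tilde Ox_i,y_i,b_i)_i\big)\,d\tilde O$. By Jensen's inequality, its risk at every $(\tau,O)$ is at most $r(\hat W,\tau)$. Hence $\mathcal R_{\rm KD}\le\mathcal R_0-c$.

For cross-entropy with $K$ classes, let $f_1(x_0)$ and $f_0(x_0)$ be the posterior class probabilities at a test point, with and without the bits. The matrix $T=\mathbb E[S\mathbf e_y^T]$ has rank $k$ by (2), and $\mathbb E_{x_0}[x_0(f_1-f_0)^T]=\Delta T$. By the Pinsker and Bessel inequalities, the difference of the two Bayes risks is
$$\mathbb E\,\mathrm{KL}(f_1\|f_0)\ge\tfrac12\mathbb E\|f_1-f_0\|^2\ge\tfrac12\mathbb E\|\Delta T\|^2\ge\tfrac c2\lambda_{\min}(TT^T).$$
Restricting to classifiers whose probabilities are all at least $\epsilon/K$ makes the loss bounded and costs at most $-\log(1-\epsilon)$. For small fixed $\epsilon$, the same minimax and averaging argument, now also rotating $x_0$, finishes the proof. $\square$

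### A.2 Proof of Proposition 3

Suppose that $\mathbb E\|\Delta\|^2\to0$ along some sequence of dimensions $p\to\infty$ and priors. We will contradict (4).

**Step 1: a sample whose teacher bit has no effect.**

Let $\mathcal F_l=\sigma(D,b_1,\dots,b_l)$ and $M=\lfloor\frac14\log_2p\rfloor$. The Hilbert space vector
$$\Phi(W)=\big(\operatorname{vec}(W)^{\otimes d}/\sqrt{d!}\big)_{d\ge0}$$
has squared norm $e^k$. Martingale increments are orthogonal, so some deterministic $j<M$ satisfies

$$\mathbb E\big\|\mathbb E[\Phi\mid\mathcal F_{j+1}]-\mathbb E[\Phi\mid\mathcal F_j]\big\|^2\le e^k/M .\tag{5}$$

From now on $(b,x,S,\xi,y)$ denotes sample $j+1$. Let $D'$ be $D$ without this sample. Put $\mathcal G=\sigma(D',b_1,\dots,b_j)$ and $\mathcal F=\mathcal F_j=\sigma(\mathcal G,x,y)$, and let $\mu$ be the law of $W$ given $\mathcal G$. Given $(\mathcal G,W)$, the pair $(x,y)$ has density $\ell_y(W^Tx)$ with respect to $\mathcal N(0,I_p)\otimes P_Y$.

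We next choose coordinates. Let $\phi(y)=\mathbb E[S\mid y]$ and $\Gamma=\mathbb E[S\phi(y)^T]$, which is positive definite by (2). Put
$$u=\frac1{n-1}\sum_{i\ne j+1}x_i\phi(y_i)^T\Gamma^{-1}\in\mathbb R^{p\times k}.$$
Choose a $\mathcal G$-measurable orthonormal basis $e_1,\dots,e_p$ as follows. The span of $e_1,\dots,e_k$ contains the columns of $u$. The other vectors diagonalize the compression of $\int WW^Td\mu$ to the complement of that span, with eigenvalues in decreasing order. The trace is at most $k$, so for $J\ge k$,

$$\int\|W^Tv\|^2d\mu\le\frac{k\|v\|^2}{J-k+1}\qquad\text{whenever }v\perp e_1,\dots,e_J.\tag{6}$$

Let $h$ be the matrix with rows $e_a^TW$, and let $g_a=e_a^Tx$, so that $S=h^Tg$. Write $h_J$ for the first $J$ rows of $h$. A *test variable* $U$ is either a fixed monomial in the entries of $h$ or a coordinate of $S$. There are countably many, and each has $\mathbb EU^2\le1$. We claim that each satisfies

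$$\mathbb E|\operatorname{Cov}(U,b\mid\mathcal F)|\to0 .\tag{7}$$

The left side is at most $\mathbb E\big|\mathbb E[U\mid\mathcal F_{j+1}]-\mathbb E[U\mid\mathcal F_j]\big|$. A monomial of degree $d$ is the inner product of $\Phi(W)$ with a $\mathcal G$-measurable vector of norm $\sqrt{d!}$, so (5) applies to it.

For $S$, the martingale $\mathbb E[S\mid\mathcal F_l]$, $0\le l\le n$, has total increment $\Delta^Tx$. Each single increment therefore has second moment at most $\mathbb E\|\Delta^Tx\|^2$. Let $X$ be the design matrix. Exchangeability of the samples and $\|\Delta\|^2\le4k$ give
$$\mathbb E\|\Delta^Tx\|^2=\tfrac1n\mathbb E\|X\Delta\|^2\le\big(n^{-2}\mathbb E\|X\|_{\rm op}^4\big)^{1/2}\big(4k\,\mathbb E\|\Delta\|^2\big)^{1/2}\to0,$$
because $\mathbb E\|X\|_{\rm op}^4=O((n+p)^2)$. This proves (7).

**Step 2: finitely many coordinates suffice.**

Let $\mathcal H_J=\sigma(\mathcal G,y,g_1,\dots,g_J)$. We show that

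$$\lim_{J\to\infty}\limsup_p\ \mathbb E\big|\mathbb E[U\mid\mathcal F]-\mathbb E[U\mid\mathcal H_J]\big|=0 .\tag{8}$$

Let $\mathbb Q$ be the law under which $\mathcal G$, $x$ and $y$ are independent with their true marginals. For a monomial $\pi$ and $F\in L^1(\mathcal N(0,I_k)\otimes P_Y)$, set
$$N=\int\pi(h)F(W^Tx,y)\,\mu(dW),\qquad N_J=\mathbb E_{\mathbb Q}[N\mid\mathcal H_J].$$
Suppose first that $F$ is bounded and $\Lambda$-Lipschitz in its first argument. By (6), $N$ is Lipschitz in $(g_a)_{a>J}$ with constant $\Lambda\sqrt{k/(J-k+1)}$. The Gaussian Poincaré inequality bounds $\mathbb E_{\mathbb Q}|N-N_J|$ by the same number. Such $F$ are dense in $L^1$, and $\mathbb E_{\mathbb Q}|N|\le\|F\|_1$ always. So for every $F$, $\mathbb E_{\mathbb Q}|N-N_J|\to0$ as $J\to\infty$, uniformly in $p$.

Apply this to $N=\int U\ell_y(W^Tx)\,d\mu$ and $Z=\int\ell_y(W^Tx)\,d\mu$. Here $Z$ is the density of the true law with respect to $\mathbb Q$ on $\mathcal F$. Bayes' rule gives $\mathbb E[U\mid\mathcal F]=N/Z$ and $\mathbb E[U\mid\mathcal H_J]=N_J/Z_J$. For bounded $U$,
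$$\mathbb E|N/Z-N_J/Z_J|\le\mathbb E_{\mathbb Q}|N-N_J|+\|U\|_\infty\,\mathbb E_{\mathbb Q}|Z-Z_J|.$$
This proves (8) for monomials and for truncated coordinates of $S$. The truncation error is uniform in $p$ and $J$, so (8) follows in general.

**Step 3: the teacher mechanism drops out.**

We show that, for fixed $J$,

$$\mathbb E\big|\mathbb E[b-q(S,y)\mid\mathcal H_J,W,S]\big|\to0 .\tag{9}$$

For a subspace $L\subset\mathbb R^{p-k}$ with orthogonal projection $\Pi_L$, let $\varepsilon_\tau(L)$ be the $L^2$ norm of $\mathbb E_\tau[b-q\mid S,y,\Pi_L\xi]$. It increases with $L$. For mutually orthogonal subspaces $L_a$, these conditional expectations are centered and independent given $(S,y)$, hence orthogonal. Bessel's inequality gives $\sum_a\varepsilon_\tau(L_a)^2\le1$.

Apply this to a random rotation of $\lfloor(p-k)/J\rfloor$ orthogonal subspaces of dimension $J$. It follows that any rotation-invariant random subspace $L$ of dimension at most $J$ satisfies
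$$\mathbb E\,\varepsilon_\tau(L)\le\lfloor(p-k)/J\rfloor^{-1/2}.$$

For $\mathbf b\in\{0,1\}^j$, let $e_a^{\mathbf b}$ be the basis obtained by substituting $\mathbf b$ for $(b_1,\dots,b_j)$. It depends only on $D'$. Put
$$L^{\mathbf b}=\operatorname{span}\{W_\perp^Te_a^{\mathbf b}:a\le J\}.$$
The law of $D'$ given $(\tau,O)$ depends only on $W$. Hence, given $(\tau,W,D')$, the matrix $W_\perp$ is a uniform orthonormal completion of $W$, and $L^{\mathbf b}$ is rotation invariant.

Let $\theta$ be $\sigma(\mathcal H_J,W,S)$-measurable with $|\theta|\le1$. Condition on $\tau$, $O$ and the other $n-1$ samples, including their bits. On the event $(b_1,\dots,b_j)=\mathbf b$, the variable $\theta$ is then a function of $(S,y,\Pi_{L^{\mathbf b}}\xi)$. Therefore
$$|\mathbb E[(b-q)\theta]|\le\sum_{\mathbf b}\mathbb E\,\varepsilon_\tau(L^{\mathbf b})\le p^{1/4}\lfloor(p-k)/J\rfloor^{-1/2}\to0,$$
which proves (9).

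We now combine the three steps. The law of total covariance gives
$$\mathbb E|\operatorname{Cov}(U,b\mid\mathcal H_J)|\le\mathbb E|\operatorname{Cov}(U,b\mid\mathcal F)|+\mathbb E\big|\mathbb E[U\mid\mathcal F]-\mathbb E[U\mid\mathcal H_J]\big|.$$
The variable $U$ is $\sigma(\mathcal H_J,W,S)$-measurable. The conditional expectation in (9) is bounded, so it also tends to zero in $L^2$. By Cauchy–Schwarz, replacing $b$ by $q=q(S,y)$ changes the left side by $o(1)$. With (7) and (8),

$$\lim_{J\to\infty}\limsup_p\ \mathbb E|\operatorname{Cov}(U,q\mid\mathcal H_J)|=0 .\tag{$*$}$$

**Step 4: passage to the limit.**

Let $\mathbb B=\{h\in\mathbb R^{\mathbb N\times k}:h^Th\preceq I_k\}$, which is compact and metrizable in the product topology. Put $V(h)=I_k-h^Th$. Each probability measure $G$ on $\mathbb B$ defines an experiment:
$$h\sim G,\qquad S=h^Tg+V(h)^{1/2}z,\qquad y\sim P(\cdot\mid S),$$
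where $g=(g_a)_{a\ge1}$ and $z\in\mathbb R^k$ are standard Gaussian and $h,g,z$ are independent. For $J\le\infty$, let
$$\Psi_{U,J}(G)=\mathbb E_G\big|\operatorname{Cov}\big(U,q\mid y,(g_a)_{a\le J}\big)\big|\le1 .$$
Let $G_p$ be the law of $h$ given $\mathcal G$, padded with zero rows. The expectation in $(*)$ equals $\mathbb E\,\Psi_{U,J}(G_p)$.

For finite $J$, $\Psi_{U,J}$ is weakly continuous. To see this, consider
$$G\longmapsto\int\pi(h)\,\mathbb E_zF\big(h_J^Tg_{\le J}+(I_k-h_J^Th_J)^{1/2}z,\ y\big)\,G(dh)$$
as a map into $L^1(\mathcal N(0,I_J)\otimes P_Y)$. It is continuous when $F$ is bounded and continuous in its first argument, by dominated convergence. Its values have norm at most $\|F\|_1$, so it is continuous for every $F\in L^1$. Write $[A]$ for its value when $\pi F=A\,\ell$. Then
$$\Psi_{U,J}=\big\|\,[Uq]-[U]\,[q]/[1]\,\big\|_1,$$
with $0/0=0$. Continuity follows because $0\le[q]\le[1]$, and $[U]=0$ wherever $[1]=0$.

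Write $u=[e_1,\dots,e_k]C_p$ with $C_p\in\mathbb R^{k\times k}$. The law of large numbers gives $h_k^TC_p=W^Tu\to I_k$ in probability. Also,
$$\mathbb E\|W_\perp^Tu\|^2=\frac{p-k}{n-1}\,\mathbb E\|\Gamma^{-1}\phi(y)\|^2$$
is bounded, so $C_p$ is tight. Pass to a subsequence on which $(G_p,C_p)$ converges in law to $(G,C)$. Almost surely, the limit has three properties:

1. $\Psi_{U,\infty}(G)=0$ for every test variable $U$.
2. $h_k^TC=I_k$ for $G$-almost every $h$.
3. $V(h)\succ0$ for $G$-almost every $h$.

Property 1 follows from $(*)$, continuity of $\Psi_{U,J}$, and martingale convergence as $J\to\infty$. Property 2 follows because $\int\min(1,\|h_k^TC-I_k\|)\,dG$ is a bounded continuous function of $(G,C)$.

For property 3, let $\mu_0$ be the uniform prior on $W$. For some constant $c_1$,
$$\mathbb E\,\mathrm{KL}(\mu\|\mu_0)=I(W;\mathcal G)\le nI(S;y)+M\log2\le c_1p .$$
Fix $J$ and $\epsilon<1/4$, and consider the open set
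$$A_{J,\epsilon}=\{h:\lambda_{\min}(I_k-h_J^Th_J)<\epsilon\}.$$
Hold the basis fixed, and let $\Pi$ project onto the complement of $e_1,\dots,e_J$. If $h\in A_{J,\epsilon}$, then some $a$ in a fixed finite $\sqrt\epsilon$-net of the unit sphere of $\mathbb R^k$ has $\|\Pi Wa\|^2<4\epsilon$. Under $\mu_0$ this squared norm has law $\mathrm{Beta}((p-J)/2,J/2)$. So $\mu_0(h\in A_{J,\epsilon})\le(4\epsilon)^{p/2}e^{o(p)}$, whatever the basis.

The entropy inequality $\mu(A)\log(1/\mu_0(A))\le\mathrm{KL}(\mu\|\mu_0)+\log2$ and the portmanteau theorem now give
$$\mathbb E\,G(A_{J,\epsilon})\le\liminf_p\mathbb E\,G_p(A_{J,\epsilon})\le\frac{2c_1}{\log(1/(4\epsilon))}.$$
As $J\to\infty$, the sets $A_{J,\epsilon}$ increase to $\{\lambda_{\min}(V(h))<\epsilon\}$. Letting $\epsilon\to0$ proves property 3.

**Step 5: the contradiction.**

Fix a pair $(G,C)$ with properties 1–3 and work in its experiment. By properties 2 and 3, $0\prec V(h)\prec I_k$ almost surely. Let $\varphi_V$ be the density of $\mathcal N(0,V)$, and define
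$$Q_y(V,\omega)=\frac{\int q(s,y)\,\ell_y(s)\,\varphi_V(s-\omega)\,ds}{\int\ell_y(s)\,\varphi_V(s-\omega)\,ds}.$$
For $0\prec V\prec I_k$, the ratio $\varphi_V(s-\omega)/\varphi_{I_k}(s)$ and its $\omega$-derivatives are bounded in $s$, locally uniformly in $\omega$. So both integrals are smooth in $\omega$, and the denominator is positive. Bayes' rule and differentiation under the integral give
$$\mathbb E[q\mid h,g,y]=Q_y(V(h),h^Tg),\qquad\operatorname{Cov}(S,q\mid h,g,y)=V(h)\,\nabla_\omega Q_y(V(h),h^Tg).$$

Polynomials are dense in $C(\mathbb B)$. Property 1 for monomials therefore implies
$$Q_y(V(h),h^Tg)=\bar Q(g,y):=\mathbb E[q\mid g,y]\quad\text{a.s.}$$

The law of $(h,g,y)$ has a strictly positive density with respect to the product of its marginals, namely the denominator above. So its null sets are preserved by translations of $(g_1,\dots,g_k)$. By property 2, translating these coordinates by $Cv$ adds $v$ to $h^Tg$. Hence, almost surely, for all rational $v\in\mathbb R^k$,
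$$Q_y(V(h),h^Tg+v)=\bar Q\big(g+(Cv,0,0,\dots),\,y\big).$$
Taking difference quotients shows that $\zeta:=\nabla_\omega Q_y(V(h),h^Tg)$ is almost surely a function of $(g,y)$ alone.

Now use property 1 for the coordinates of $S$, together with the law of total covariance. The term between different values of $h$ vanishes, because $\mathbb E[q\mid h,g,y]=\bar Q(g,y)$. Thus
$$0=\operatorname{Cov}(S,q\mid g,y)=\mathbb E[V(h)\mid g,y]\;\zeta .$$
The matrix is positive definite by property 3, so $\zeta=0$ almost surely.

By Fubini's theorem, we can fix one $h$, with $0\prec V=V(h)\prec I_k$, such that $\zeta=0$ for almost every $(g,y)$ under the product of their marginals. The vector $h^Tg$ is a nondegenerate Gaussian. So for $P_Y$-almost every $y$, the smooth function $Q_y(V,\cdot)$ is a constant $c_y$. This means that
$$\int\big(q(s,y)-c_y\big)\,\ell_y(s)\,e^{-s^TV^{-1}s/2}\,e^{\omega^TV^{-1}s}\,ds=0\qquad\text{for all }\omega\in\mathbb R^k .$$
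By uniqueness of Laplace transforms, $(q(s,y)-c_y)\ell_y(s)=0$ for almost every $s$. Thus $q(S,y)=c_y$ almost surely under $P$, contradicting (4). $\square$

### A.3 Proof of Theorem 2

After whitening, $x=x_2\sim\mathcal N(0,I_p)$, and (3) is ridge regression on the response
$$z=y+\alpha d,\qquad d=t-y,\qquad\alpha=\frac{\lambda}{1+\lambda}.$$
For a random variable $f$, let $f_\parallel=\mathbb E[fx]^Tx$ be its linear projection on $x$. Thus $y_\parallel=s$.

The following risk formula is known (Hastie et al., 2022; see Dang et al., 2026, for general responses). We include a short leave-one-out proof.

**Lemma 4.** *We have $\|\hat w-w^*\|^2-\bar R(\lambda,\gamma)\to0$ in probability, where*
$$\bar R(\lambda,\gamma)=\beta-2m\,\mathbb E[zs]+\nu\big(\mathbb Ez^2+(\kappa-2m)\mathbb Ez_\parallel^2\big).$$

*Proof.* First let $\gamma>0$. Put $A=(X^TX+n\gamma I)^{-1}$ and $\eta_i=x_i^TAx_i\in[0,1)$. Let $A_i$ and $\hat w_i$ be the resolvent and the fit with sample $i$ removed and the same penalty, and let $r_i=z_i-x_i^T\hat w_i$. The Sherman–Morrison formula gives
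$$\hat w-\hat w_i=Ax_ir_i=(1-\eta_i)A_ix_ir_i,\qquad z_i-x_i^T\hat w=(1-\eta_i)r_i .$$
We have $\eta_i/(1-\eta_i)=x_i^TA_ix_i$, so the Marchenko–Pastur law gives $\eta_i\to\eta:=m/\kappa$ in probability.

Both $\|\hat w\|^2$ and $\|\hat w_i\|^2$ are at most $\sum_lz_l^2/(n\gamma)$. Hence $\|\hat w\|$, $\|\hat w_i\|$ and $r_i$ are bounded in $L^4$. Also $\|\hat w-\hat w_i\|^2\le r_i^2/(n\gamma)$.

The normal equations read $\gamma\hat w=\frac1n\sum_i(1-\eta_i)r_ix_i$. Let $v=\mathbb E[zx]$. Testing against deterministic unit vectors gives, in norm,
$$\gamma\,\mathbb E\hat w=(1-\eta)(v-\mathbb E\hat w)+o(1).$$
Since $\gamma=(1-m)(1-\eta)/m$, it follows that $\mathbb E\hat w=mv+o(1)$. Testing against $\hat w$ gives
$$\gamma\,\mathbb E\|\hat w\|^2=(1-\eta)\big(\mathbb Ez^2-m\|v\|^2\big)-(1-\eta)^2\big(\mathbb Ez^2-2m\|v\|^2+\mathbb E\|\hat w\|^2\big)+o(1).$$
Solving, $\mathbb E\|\hat w\|^2=\nu\big(\mathbb Ez^2+(\kappa-2m)\|v\|^2\big)+o(1)$. So the expected risk is $\bar R+o(1)$.

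Removing sample $i$ changes the risk by
$$2(1-\eta_i)\,r_i\,(\hat w_i-w^*)^TA_ix_i+\|\hat w-\hat w_i\|^2 .$$
This has second moment $O(n^{-2})$, because $\|A_i\|_{\rm op}\le1/(n\gamma)$ and $x_i$ is independent of $(A_i,\hat w_i)$. By the Efron–Stein inequality, the risk has variance $O(1/n)$.

Finally, let $\kappa>1$. The least eigenvalue of $X^TX/n$ tends to $(1-\kappa^{-1/2})^2>0$. With probability tending to one, the fits at penalties $0$ and $\gamma$ therefore differ by $O(\gamma)\,(\sum_iz_i^2/n)^{1/2}$. Letting $\gamma\downarrow0$ proves the case $\gamma=0$. $\square$

The definition of $m$ gives
$$\frac m\nu-(\kappa-2m)=m+\frac{\kappa(1-m)}m=1+\kappa\gamma .$$
Expanding Lemma 4 in $\alpha$ therefore yields

$$\frac{\bar R(\lambda,\gamma)-\bar R(0,\gamma)}{\nu}=2\alpha\,\mathbb E\big[d\,(y-(1+\kappa\gamma)s)\big]+\alpha^2\big(\mathbb Ed^2+(\kappa-2m)\mathbb Ed_\parallel^2\big).\tag{10}$$

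The pair $(t,s)$ is Gaussian, so $1-\rho_{ts}^2=e^{-2I(t;s)}$. Since $s$ is Gaussian, the maximum entropy bound gives $I(s;y)\ge-\frac12\log(1-\rho_{sy}^2)$ for any label. Hence $\delta>0$ implies

$$1-\rho_{ts}^2\le e^{-2\delta}(1-\rho_{sy}^2),\qquad|\rho_{ts}|>\rho_{sy}>0 .\tag{11}$$

**Part (a).** By (11) the rescaling exists, and it does not change $\delta$. After rescaling, $\mathbb E[ds]=0$ and
$$\mathbb Et^2-\beta=\beta\,\frac{1-\rho_{ts}^2}{\rho_{ts}^2}\le e^{-2\delta}\beta\,\frac{1-\rho_{sy}^2}{\rho_{sy}^2}=e^{-2\delta}\sigma^2 .$$
In particular $\mathbb Et^2$ remains bounded. The condition $\lambda\le1/\kappa$ is equivalent to $\alpha(1+\kappa)\le1$. Since $\mathbb Ed_\parallel^2\le\mathbb Ed^2$, the right side of (10) is at most
$$\alpha\big(2\mathbb E[dy]+\mathbb Ed^2\big)=\alpha(\mathbb Et^2-\mathbb Ey^2)\le-\alpha\sigma^2(1-e^{-2\delta}).$$

**Part (b).** Let $\chi=1+\kappa\gamma_*=\mathbb Ey^2/\beta$, and let $m_*$ correspond to $\gamma_*$. Since $\mathbb E[y(y-\chi s)]=0$, the coefficient of $2\alpha$ in (10) at $\gamma_*$ is
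$$\mathbb E[t(y-\chi s)]=\sqrt{\mathbb Et^2\,\mathbb Ey^2}\,\big(\rho_{ty}-\rho_{ts}/\rho_{sy}\big).$$
If $\rho_{ts}>\rho_{ty}\rho_{sy}$, this is negative, and small $\lambda$ gives a strict improvement. By (11), that is the case when $\delta>0$ and $\rho_{ts}>0$.

Conversely, suppose that $\mathbb E[z(y-\chi s)]\ge0$. This holds for every $\lambda\ge0$ when $\rho_{ts}\le\rho_{ty}\rho_{sy}$, and it always holds for $\lambda=0$. Write $z=cy+r$ with $c=\mathbb E[zs]/\beta$. Then $\mathbb E[rs]=0$ and $\mathbb E[ry]\ge0$.

The quadratic form $\mathbb Ef^2+(\kappa-2m)\mathbb Ef_\parallel^2$ is nonnegative, because $2m\le1+\kappa$. If $c\le0$, Lemma 4 therefore gives $\bar R\ge\beta$. If $c>0$, we drop the nonnegative terms involving $r$ and minimize over $c$:
$$\frac{\bar R}{\beta}\ge1-2mc+\nu c^2(\chi+\kappa-2m)\ge1-\frac{\kappa-m^2}{\chi+\kappa-2m}\ge1-m_* .$$
The last step uses
$$m_*(\chi+\kappa-2m)=\kappa-m^2+(m-m_*)^2,$$
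which follows from $\chi=m_*+\kappa(1-m_*)/m_*$. Equality holds throughout at $(\lambda,\gamma)=(0,\gamma_*)$. This proves both the converse and the optimality of $\gamma_*$.

**Part (c).** At $\gamma=0$, the coefficient of $2\alpha$ in (10) is $\mathbb E[t(y-s)]-\sigma^2$. The residual $y-s$ is uncorrelated with $s$. So Cauchy–Schwarz, (11) and $\mathbb Et^2\le\mathbb Ey^2$ give
$$\mathbb E[t(y-s)]\le\sigma\sqrt{\mathbb Et^2\,(1-\rho_{ts}^2)}\le e^{-\delta}\sigma\sqrt{\mathbb Ey^2\,(1-\rho_{sy}^2)}=e^{-\delta}\sigma^2 .$$
The coefficient is negative, so $\bar R(\lambda,0)<\bar R(0,0)$ for all small $\lambda>0$. $\square$
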